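# Switching between two Brownian technologies in infinite horizon: the cube-root law at almost every rent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm which switches between two technologies in infinite horizon. Each technology gives the state, which has any dimension, its own constant drift and its own constant nondegenerate volatility. The profits are arbitrary smooth functions, bounded with all their derivatives, and the new technology is rented at a rate $\lambda$. Without switching costs, the frontier between the technologies may be singular. For almost every $\lambda$ we prove that it is smooth outside a closed set of zero surface measure. Near its smooth part, when the cost $c$ of a round trip is small, the optimal strategy switches at an explicit distance of order $c^{1/3}$ from it. For almost every $\lambda$ and every initial state off the frontier, the loss of value divided by $c^{2/3}$ has an explicit finite limit, to which the singularities contribute nothing.

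**Keywords:** optimal switching, infinite horizon, controlled volatility, hysteresis, free boundary, occupation measures.

## 1. Introduction

A firm which pays for each change of technology does not switch as soon as the other technology becomes the better one. It waits until the advantage is large enough. Once an optimal strategy is known to exist, one wants to know where it switches and how much value the costs destroy.

Hamadène and Jeanblanc [17] solved the two-mode problem through a backward equation with two reflecting barriers. Amami [2], whose model is our starting point, considered an infinite horizon and let the technology enter the drift and the volatility. The reduction in [2] subtracts two Snell envelopes, computed along processes which the strategy does not affect. When the chosen technology drives the state itself, the two envelopes have different generators and their difference satisfies no closed equation of that kind.

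Jeon et al. [18] recently described the switching boundaries for several factors, with an uncontrolled state and monotone profits.

For small costs, Dixit [10] found by Taylor expansion, for an uncontrolled one-dimensional state, that the zone of inaction has width of order $c^{1/3}$. Rigorous expansions for other frictions, such as that of Altarovici et al. [1], start from a smooth solution of the problem without friction.

Evans and Friedman [13] showed that the switching values converge to the solution of a Bellman equation. Barles and Jakobsen [5] bounded the error by $Cc^{1/3}$ for general Lipschitz data.

With two different volatilities, that Bellman equation is fully nonlinear and its solution is not smooth. It was studied by Brézis and Evans [7]. For the homogeneous equation, Andersson and Mikayelyan [3] obtained partial regularity of the frontier, and Caffarelli et al. [8] proved $C^{2,1}$ regularity of solutions in the plane. Fernández-Real [14] constructed solutions in dimension four with a conical frontier and a Hessian that is not Lipschitz. An expansion around a smooth solution therefore cannot treat general profits.

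Our main contribution, Theorem 5.1, is the cube-root law for controlled volatility in every dimension. We assume constant nondegenerate coefficients and profits in $C_b^\infty$. We assume no monotonicity, no convexity and nothing about the frontier. For almost every rent, almost every point of the frontier is regular. Near such points the optimal switches occur at distance
$$\Big(\frac{3c}{2\kappa}\Big)^{1/3}+O(c^{3/8})$$
from the frontier, where $\kappa$ is a normalized slope of the advantage of one technology over the other. For the same rents, the loss of value from a state off the frontier is
$$\frac14\Big(\frac{3c}2\Big)^{2/3}\,\mathbb E\int_0^\infty e^{-\beta t}\kappa(X_t^*)^{1/3}\,dL_t+o(c^{2/3}).$$
Here $X^*$ is the optimal state without costs and $L$ is its local time on the regular part of the frontier.

The central step is Theorem 4.7. It uses the convexity of the value in the rent to bound the switching needed near the singularities, without classifying them.

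Several tools are borrowed.

- The break-even rent of Section 4.1 is an index in the sense of Whittle [26]. The equation behind it appears, in homogeneous form, in [3, 8], and it has a discrete ancestor in Berry [6].
- Generic regularity along a monotone family is in the spirit of Figalli et al. [15].
- Our two compactness arguments follow De Silva et al. [9] and Avellaneda and Lin [4].
- The use of occupation measures comes from the linear programming approach to control [25].

The paper is organized as follows. Section 2 presents the model. Section 3 collects what the Snell envelope gives. Section 4 studies the problem without costs. Section 5 proves the main result. The Appendix states the classical estimates (A1)–(A5) which we use.

## 2. Presentation of the model

Let $W$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The old technology is denoted by $0$ and the new one by $1$. Throughout we assume:

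**(H)** $\beta>0$; the drifts $b_i\in\mathbb R^n$ are constant; the volatilities $\sigma_i$ are constant invertible matrices; and $f_0,f_1\in C_b^\infty(\mathbb R^n)$, that is, they are bounded with all their derivatives.

For a rent $\lambda\in\mathbb R$, the net profit is $f_i^\lambda=f_i-i\lambda$. Passing from $i$ to $1-i$ costs $c_{i,1-i}>0$, and $c=c_{0,1}+c_{1,0}\le1$.

**Definition 2.1.** A strategy is a nondecreasing sequence of stopping times $(\tau_k)$ at which the technology changes. It is admissible if $\mathbb E\sum_k e^{-\beta\tau_k}<\infty$.

Let $\xi_t$ be the right-continuous current technology and $\Gamma_t$ the sum of the costs paid on $[0,t]$. The state and the value are
$$dX_t=b_{\xi_t}dt+\sigma_{\xi_t}dW_t,\qquad V_i(x)=\sup\mathbb E\int_{[0,\infty)} e^{-\beta t}\big(f^\lambda_{\xi_t}(X_t)\,dt-d\Gamma_t\big).$$
The supremum is over admissible strategies with $X_0=x$ and $\xi_{0-}=i$. Put
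$$a_i=\tfrac12\sigma_i\sigma_i^T,\qquad \mathcal L_i=\operatorname{tr}(a_iD^2),\qquad A_i=\beta-\mathcal L_i-b_i\cdot\nabla .$$
By (A1), the value $V=V^\lambda$ without costs is the $C_b^2$ solution of $\min_i(A_iV-f_i^\lambda)=0$. It is convex in $\lambda$. The *advantage* of the new technology and the *frontier* are
$$u=u^\lambda=p_0-p_1,\quad\text{where } p_i=A_iV-f_i^\lambda,\qquad\qquad \Sigma=\Sigma^\lambda=\{u=0\}.$$
Thus $p_0=u^+$ and $p_1=u^-$. Since $A_0$ and $A_1$ commute, we have in the sense of distributions
$$A_1u^+-A_0u^-=g-\beta\lambda,\qquad g:=A_0f_1-A_1f_0. \tag{1}$$

**Definition 2.2.** A point of $\Sigma$ is *regular* if, near it, $\Sigma$ is a smooth hypersurface separating $\{u>0\}$ from $\{u<0\}$, and $u$ is smooth up to $\Sigma$ from each side with nonzero gradient. The other points of $\Sigma$ are *singular*. We write $\mathcal O$ for the open set obtained by removing the singular points from $\mathbb R^n$.

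At a regular point with unit normal $\nu$, the surface measures in (1) must cancel. We may therefore define
$$\kappa=\frac{|\nabla u^+|}{\nu\cdot a_0\nu}=\frac{|\nabla u^-|}{\nu\cdot a_1\nu}>0. \tag{2}$$

Finally, we introduce the following notation.

- $\kappa$ is extended to a smooth positive function on $\mathcal O$.
- $d$ is a smooth function on $\mathcal O$ with the sign of $u$, equal to the signed distance to $\Sigma$ near $\Sigma\cap\mathcal O$.
- $X^*$ is any weak solution of the state equation with $\xi_t=\mathbf 1_{\{u(X^*_t)>0\}}$. One exists by [21, §2.6].
- $dL_t=\lim_{s\to0}(2s)^{-1}\mathbf 1_{\{|d(X_t^*)|<s\}}\,d\langle d(X^*)\rangle_t$ is the local time of $X^*$ on $\Sigma\cap\mathcal O$, defined by localization in $\mathcal O$.
- $\eta_s$ is a standard even mollifier supported in the ball $B_s$.

The constants $C$ and the exponents $\gamma\in(0,1)$ may change from line to line. They never depend on the costs.

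## 3. Snell envelope

Let $e_i=V-V_i$ be the loss. The switching regions are
$$S_0=\{V_1-V_0=c_{0,1}\},\qquad S_1=\{V_1-V_0=-c_{1,0}\}.$$

**Proposition 3.1.**

1. We have $-c_{1,0}\le V_1-V_0\le c_{0,1}$, and $A_iV_i\ge f_i^\lambda$ with equality off $S_i$. The strategy $\widehat\alpha$ which leaves $i$ upon entering $S_i$ is admissible and optimal.
2. The process $e_{\xi_t}(X_t)+\int_0^t(p_{\xi_s}-\beta e_{\xi_s})(X_s)\,ds+\Gamma_t$, started from $e_i(x)$ at time $0-$, is a submartingale for every admissible strategy and a martingale for $\widehat\alpha$.
3. We have $\|V_i\|_{W^{2,\infty}}\le C$ and $0\le e_i\le C\sqrt c$.

**Proof.** For a fixed strategy, $X-x$ does not depend on $x$. Hence $V_i$ is bounded, Lipschitz and semiconvex, uniformly in the costs. Let $X^i$ be the state when $i$ is kept for ever. The dynamic programming principle [23, Ch. 5] reads
$$V_i(x)=\sup_\tau\mathbb E\Big[\int_0^\tau e^{-\beta t}f_i^\lambda(X^i_t)\,dt+e^{-\beta\tau}\big(V_{1-i}(X^i_\tau)-c_{i,1-i}\big)\Big].$$
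The corresponding Snell envelope is a supermartingale, and a martingale until $X^i$ enters $S_i$ [12]. This gives the relations in item 1.

Concatenating, $e^{-\beta t}V_{\xi_t}(X_t)$ plus the discounted gain on $[0,t]$, stopped at $\tau_k$, is a supermartingale for every strategy and a martingale for $\widehat\alpha$. The martingale identity bounds the expected discounted costs of $\widehat\alpha$. So $\widehat\alpha$ is admissible, and letting $k\to\infty$ shows that it is optimal. Item 2 follows from Itô's formula for $V$ and an integration by parts.

Semiconvexity and $\mathcal L_iV_i\le C$ bound $D^2V_i$. As in [5], $|V_1-V_0|\le c$ gives
$$A_i(V_0*\eta_s)\ge f_i^\lambda-C(s^2+cs^{-2}),\qquad i=0,1.$$
By comparison, $V\le V_0+C(s^2+cs^{-2})$. Take $s=c^{1/4}$. ∎

## 4. The problem without costs

### 4.1. The break-even rent

For $\theta\in C_b^\infty(\mathbb R^n;[0,1])$, put $a_\theta=\theta a_1+(1-\theta)a_0$ and $b_\theta=\theta b_1+(1-\theta)b_0$. Let $\mathbb E^\pm$ refer to the diffusion with generator $\operatorname{tr}(a_\theta D^2)\pm b_\theta\cdot\nabla$, and set
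$$R_\theta^\pm\psi(x)=\mathbb E_x^\pm\int_0^\infty e^{-\beta t}\psi(X_t)\,dt.$$
For $\psi\in C_c^\infty$, the function $R_\theta^-\psi$ and its derivatives decay exponentially. Integration by parts gives, for $z\in C_b^\infty$,
$$A_1(\theta z)+A_0((1-\theta)z)=F\quad\Longrightarrow\quad\int z\psi=\int F\,R_\theta^-\psi. \tag{3}$$

Choose smooth convex functions $\pi_k$ with $\pi_k(t)=t^+$ for $|t|\ge1/k$. By (A1), the equation
$$A_0v-f_0=\pi_k(u_k),\qquad u_k:=(A_0-A_1)v+f_1^\lambda-f_0,$$
has a solution $v\in C_b^\infty$, and $u_k\to u$ uniformly. As for (1),
$$A_1\pi_k(u_k)+A_0\big(u_k-\pi_k(u_k)\big)=g-\beta\lambda. \tag{4}$$
This equation is uniformly elliptic in divergence form. Caccioppoli's inequality gives $u\in H^1_{loc}$, and (1) becomes
$$-\operatorname{div}(a_\theta\nabla u)-b_\theta\cdot\nabla u=g-\beta\lambda-\beta u,\qquad\theta=\mathbf 1_{\{u>0\}}. \tag{5}$$

**Lemma 4.1.** The function $u$ depends on $g-\beta\lambda$ in a nondecreasing way. There is a bounded Lipschitz function $\Lambda$ such that $u^\lambda(x)$ has the sign of $\Lambda(x)-\lambda$. In particular $\Sigma^\lambda=\{\Lambda=\lambda\}$.

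**Proof.** The difference of two solutions of (4) solves an equation of the form (3). Since $R_\theta^-$ preserves positivity, the first assertion follows.

Comparison with constant profits gives $\inf g\le\beta(u^\lambda+\lambda)\le\sup g$. Comparison with translated profits gives
$$u^\lambda(x+y)\le u^{\lambda-\Lambda_0|y|}(x),\qquad \Lambda_0:=1+\|\nabla g\|_\infty/\beta.$$
Thus $\Lambda^-=\sup\{\lambda:u^\lambda>0\}$ and $\Lambda^+=\inf\{\lambda:u^\lambda<0\}$ are bounded and $\Lambda_0$-Lipschitz.

If $\Lambda^-(x)<\Lambda^+(x)$, then $u^\lambda$ vanishes near $x$ for two values of $\lambda$. By (1), $g(x)=\beta\lambda$ for both, which is absurd. So $\Lambda^-=\Lambda^+=:\Lambda$. We conclude by the continuity of $u^\lambda$ in $\lambda$. ∎

### 4.2. Regular points of the frontier

**Theorem 4.2.** If $\Lambda$ is differentiable at $x_0$ and $\nabla\Lambda(x_0)\ne0$, then $x_0$ is a regular point of $\Sigma^{\Lambda(x_0)}$.

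We first prove two lemmas. The first is a local form of the estimate on which [7] rests.

**Lemma 4.3.** Let $p,q\in L^2(B_1)$ satisfy $pq\le0$ and $\mathcal L_1p-\mathcal L_0q=F$. Then
$$\|(p,q)\|_{L^2(B_{1/2})}\le C\big(\|(p,q)\|_{H^{-1}(B_1)}+\|F\|_{H^{-2}(B_1)}\big).$$

**Proof.** Let $\chi$ be a cutoff function. The $H^{-2}$ norm of $R=(1-\mathcal L_1)(\chi p)-(1-\mathcal L_0)(\chi q)$ is bounded by the right-hand side above. We have $\chi p=T(\chi q)+(1-\mathcal L_1)^{-1}R$, where the Fourier multiplier $T$ lies between two positive constants. Hence
$$0\ge\int\chi^2pq\ge C^{-1}\|\chi q\|_2^2-C\|\chi q\|_2\|R\|_{H^{-2}}.$$
This bounds $\chi q$, and then $\chi p$. ∎

For a nonconstant affine function $l$, put
$$[l]=l^+-\frac{\nabla l\cdot a_1\nabla l}{\nabla l\cdot a_0\nabla l}\,l^-,\qquad\text{so that}\quad\mathcal L_1[l]^+=\mathcal L_0[l]^-.$$

**Lemma 4.4.** There are $\rho,\delta_0\in(0,1/4)$ and $C$ with the following property. Let $v\in H^1(B_1)$ be continuous, with $v(0)=0$ and $\mathcal L_1v^+-\mathcal L_0v^-=F_0+\operatorname{div}F_1$. Suppose that
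$$\|v-[l]\|_{L^2(B_1)}\le\delta\le\delta_0,\qquad\|(F_0,F_1)\|_\infty\le\delta_0\delta,\qquad\tfrac12\le|\nabla l|\le2,\qquad|l(0)|\le1.$$
Then there is an affine $l'$ with $|l'-l|\le C\delta$ on $B_1$ and
$$\|\rho^{-1}(v-[l'])(\rho\,\cdot)\|_{L^2(B_1)}\le\rho^{1/2}\delta.$$

**Proof.** The constants $\rho$ and $C$ are fixed below. Suppose there are counterexamples $v_k,l_k,\delta_k$ with $\delta_0\to0$. By (A2), along a subsequence, $l_k\to l$ and $v_k\to[l]$ locally uniformly. So $l(0)=0$, and we choose coordinates in which $\{l>0\}=\{y_n>0\}$.

The functions $(v_k^+-[l_k]^+)/\delta_k$ and $(v_k^--[l_k]^-)/\delta_k$ have weak limits $p$ and $q$ in $L^2$. These are supported in $\{y_n\ge0\}$ and $\{y_n\le0\}$ respectively, and $\mathcal L_1p=\mathcal L_0q$.

Lemma 4.3, applied repeatedly to tangential difference quotients, bounds all tangential derivatives of $p$ and $q$ in $L^2_{loc}(B_1)$. The equations in the two half-balls then bound the normal derivatives. Thus $p$ and $q$ are smooth up to the plane, with uniform bounds in $B_{1/2}$. On the plane, the equation says that
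$$a_1^{nn}p+a_0^{nn}q=0,\qquad a_1^{nn}\partial_np+a_0^{nn}\partial_nq+2\sum_{j<n}(a_1^{jn}\partial_jp+a_0^{jn}\partial_jq)=0. \tag{6}$$

Let $P$ and $Q$ be the first-order Taylor polynomials of $p$ and $q$ at $0$. By (6), $P$ determines $Q$. The derivative of $([l+tP]^+,[l+tP]^-)$ at $t=0$ is a piecewise affine solution of the same linear problem. Its first component is $P\mathbf 1_{\{y_n>0\}}$, so its second is $Q\mathbf 1_{\{y_n<0\}}$.

Take $l_k'=l_k+\delta_kP$. The two functions $(v_k^\pm-[l_k']^\pm)/\delta_k$ have a nonpositive product. They converge strongly in $H^{-1}$ to functions bounded by $C|y|^2$ in $B_{1/2}$. Lemma 4.3, rescaled to $B_{2\rho}$, gives
$$\limsup_k\ \delta_k^{-1}\|\rho^{-1}(v_k-[l_k'])(\rho\,\cdot)\|_{L^2(B_1)}\le C\rho.$$
This is a contradiction once $C\rho<\rho^{1/2}$. ∎

**Proof of Theorem 4.2.** Take $x_0=0$, $\lambda=\Lambda(0)$ and $q=\nabla\Lambda(0)$.

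*Step 1: blow-up of the family.* We use the following fact:

$(\ast)$ no nonnegative function on a half-space satisfies $-\mathcal L_iv=\text{const}>0$.

Indeed, on each slab $\{0<y_n<R\}$, such a function dominates a fixed multiple of the mean exit time, which is proportional to $y_n(R-y_n)$. Now let $R\to\infty$.

Let $M(r)=\sup\{|u^{\lambda+t}(y)|:|y|\le r,\ |t|\le r\}$. By monotonicity, only $t=\pm r$ matter. Given $r_k\to0$ and $M_k\ge r_k^3$, set
$$v_k^t(y)=\frac{u^{\lambda+tr_k}(r_ky)}{M_k},\qquad Q_k^t(y)=\frac{r_k^2}{M_k}\big(g(r_ky)-\beta\lambda-\beta tr_k\big),\qquad t\in\{-1,0,1\}.$$
Suppose that the $v_k^t$ are locally bounded. By (1), the $Q_k^t$ are bounded as distributions. Their gradients are bounded, so they are locally bounded. By (A2), along a subsequence, $v_k^t\to v^t$ and $Q_k^t\to Q^t$ locally uniformly, with
$$-\mathcal L_1(v^t)^++\mathcal L_0(v^t)^-=Q^t,\qquad v^{-1}\ge v^0\ge v^1.$$
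The differentiability of $\Lambda$ gives $v^t\ge0$ on $\{q\cdot y>t\}$ and $v^t\le0$ on $\{q\cdot y<t\}$.

If $M(r)/r^3$ were bounded on $(0,1]$, we could take $M_k=r_k^3$. Then $-\mathcal L_1(v^{-1}-v^0)=\beta$ on $\{q\cdot y>0\}$, contrary to $(\ast)$.

Now let $r_k$ maximize $M(r)/r^3$ on $[1/k,1]$, and take $M_k=M(r_k)$. Then $r_k\to0$, $r_k^3/M_k\to0$, and $|v_k^t|\le R^3$ on $B_R$ for $1\le R\le1/r_k$. So $Q^t$ is constant. By $(\ast)$ on the two half-spaces, it is zero.

A nonnegative harmonic function on a half-space which vanishes on the boundary is linear. Hence $v^t=m_t[q\cdot y-t]$ with $m_t\ge0$. The ordering of the $v^t$, as $q\cdot y\to\pm\infty$, forces the three $m_t$ to be equal. The normalization makes them positive.

*Step 2: iteration.* Fix $k$ large and normalize the slope to one. Lemma 4.4 applies to $v_k^0$ around each of its zeros in $B_1$.

It can be iterated. Interpolation with (A2) gives $|v-[l]|\le C\delta^\gamma$ on $B_{1/2}$. For a small initial $\delta$, this preserves the condition on $l(0)$ and keeps the rescaled functions bounded. At the $j$-th step, $F_0$ and $F_1$ have decreased like $\rho^j$, while $\delta$ has decreased like $\rho^{j/2}$. The changes of slope are summable.

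Thus, for every $y\in\Sigma$ near $0$, there is an affine $l_y$ vanishing at $y$, with slope bounded above and below, such that
$$|u(z)-[l_y](z)|\le C|z-y|^{1+\gamma}.$$
Comparing these expansions at nearby points shows that $\Sigma$ is a $C^{1,\gamma}$ graph separating the two signs. By boundary Schauder estimates [16, §8.11], $u$ is $C^{1,\gamma}$ up to $\Sigma$ from each side. Its one-sided gradients do not vanish.

*Step 3: smoothness.* We use the hodograph method of [20]. Choose coordinates with $\partial_nu>0$ near $0$. Write $x_n=\phi(y)$, where $y=(x',u(x))$, and put $N=(-\nabla'\phi,1)$. Equation (5) becomes
$$\operatorname{div}\mathbf A(\nabla\phi)=\mathbf B(y,\phi,\nabla\phi),\qquad\mathbf A=-\Big((aN)',\ \frac{N\cdot aN}{\partial_n\phi}\Big).$$
Here $a=a_1$ for $y_n>0$, $a=a_0$ for $y_n<0$, and $\mathbf B$ is smooth on each side. The equation is elliptic, since $z\cdot D\mathbf A\,z=\tilde z\cdot a\tilde z$ with $\tilde z=(z',0)+z_nN/\partial_n\phi$.

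Apply (A5) to tangential difference quotients, recover the normal derivatives from the equation, and repeat. This shows that $\phi$ is smooth up to $\{y_n=0\}$ from both sides. ∎

### 4.3. Occupation of the frontier

Formula (3) involves the reversed drift. The next lemma compares the two drifts uniformly in $\theta$.

**Lemma 4.5.** There is $\gamma_0>0$ with the following property. For each small $r_0>0$ there is $C$, independent of $\theta$, such that
$$R_\theta^+\mathbf 1_{B_s(y)}(x)\le Ce^{-\gamma_0|x-y|}\int_{\mathbb R^n}R_\theta^-\mathbf 1_{B_s(y)}(z)\,dz\qquad\text{for }|x-y|\ge r_0,\ s\le r_0/8.$$

**Proof.** Let $r_k=2^{-k}r_0$, where $k$ is restricted by $r_k\ge8s$. Let $T_k$ be the exit time from $B_{r_k}(y)$, let $\mathbb S_k=\partial B_{r_k/2}(y)$, and put
$$\phi_k^\pm(z)=\mathbb E_z^\pm\int_0^{T_k}e^{-\beta t}\mathbf 1_{B_s(y)}(X_t)\,dt.$$
By Harnack's inequality (A2), the values of $\phi_k^\pm$ on $\{r_k/2\le|z-y|\le3r_k/4\}$ are comparable. For $n=1$ this holds because points are hit with probability bounded below. For the last $k$, both functions are comparable to $s^2$ on $\mathbb S_k$, by (A3).

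Let $U_1,\dots,U_N$ be the successive times before $T_k$ at which $X$ reaches $\mathbb S_{k+1}$ coming from $\mathbb S_k$. On $\mathbb S_k$, the Markov property gives
$$\phi_k^\pm=Q^\pm\phi_{k+1}^\pm,\qquad Q^\pm\phi(z):=\mathbb E_z^\pm\sum_{j\le N}e^{-\beta U_j}\phi(X_{U_j}).$$
By (A3), $N$ has a uniformly geometric tail and $Q^-1\ge C^{-1}$. The exponential moments of $T_k/r_k^2$ show that the Girsanov density $Z$ between the two laws, stopped at $T_k$, satisfies $\mathbb E^-(Z-1)^2\le Cr_k^2$. Hence $|Q^+\phi-Q^-\phi|\le Cr_k\sup_{\mathbb S_{k+1}}|\phi|$. Together with Harnack's inequality this gives
$$Q^+\phi_{k+1}^-\le(1+Cr_k)\,Q^-\phi_{k+1}^-.$$
So $\sup_{\mathbb S_k}\phi_k^+/\phi_k^-$ is at most $1+Cr_k$ times the same quantity at level $k+1$. As $\sum r_k<\infty$, we obtain $\phi_0^+\le C\phi_0^-$ on $\mathbb S_0$.

Starting from $x$, the expected discounted number of passages from $\partial B_{r_0}(y)$ to $\mathbb S_0$ is at most $Ce^{-\gamma_0|x-y|}$. This follows by using $\exp(-\gamma_0\sqrt{1+|\cdot-y|^2})$ as a supersolution until the first passage, since each later passage is discounted by a factor bounded away from one. Thus
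$$R_\theta^+\mathbf 1_{B_s(y)}(x)\le Ce^{-\gamma_0|x-y|}\sup_{\mathbb S_0}\phi_0^-.$$
Finally $\sup_{\mathbb S_0}\phi_0^-\le C\int\phi_0^-\le C\int R_\theta^-\mathbf 1_{B_s(y)}$. ∎

Put
$$\mu=e^{-\gamma_0|y|}dy,\qquad\mu_t=e^{-\gamma_0|y|}\mathcal H^{n-1}|_{\Sigma^t},\qquad\overline V(t)=\int V^t\,d\mu.$$
The function $\overline V$ is convex, so $\overline V''$ is a measure.

**Definition 4.6.** The rent $\lambda$ is *generic* if, as $s\to0$:

- (a) $\overline V''([\lambda-s,\lambda+s])=O(s)$ and $\mu(|\Lambda-\lambda|\le s)=O(s)$;
- (b) $\mu_\lambda$ is finite, and $(2s)^{-1}\int_{\lambda-s}^{\lambda+s}\mu_t\,dt\to\mu_\lambda$ weakly;
- (c) $\mathcal H^{n-1}$-almost every point of $\Sigma^\lambda$ is regular.

Weak convergence always refers to bounded continuous test functions.

**Almost every rent is generic.** Property (a) is the differentiation theorem for measures on the line. The coarea formula gives $\int\mu_t\,dt=|\nabla\Lambda|\,\mu$. So (b) holds at the common Lebesgue points of $t\mapsto\int\phi\,d\mu_t$, for $\phi=1$ and for $\phi$ in a countable dense subset of $C_c$. The same formula shows that, for almost every $t$, $\Lambda$ has a nonzero differential $\mu_t$-almost everywhere. Theorem 4.2 then gives (c).

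An *occupation pair* from $x$ is a pair $G=(G_0,G_1)$ of finite positive measures such that
$$\sum_i\int A_i\phi\,dG_i=\phi(x)\qquad\text{for all }\phi\in C_b^2.$$
It is enough to test $\phi\in C_c^2$, and the total mass is $1/\beta$. Vague limits of such pairs are therefore weak limits, and are again occupation pairs. The *defect* of $G$ is $\sum_i\int p_i\,dG_i$. The pair is *optimal* if its defect is zero.

The discounted times spent in the two technologies under any strategy form an occupation pair. The pair of $X^*$ is optimal, and it is absolutely continuous by (A3).

**Theorem 4.7.** Let $\lambda$ be generic, $x\notin\Sigma^\lambda$ and $j=\mathbf 1_{\{u(x)>0\}}$.

1. There is only one optimal pair $G$ from $x$. Occupation pairs from $x$ whose defects tend to zero converge weakly to $G$.
2. For small $s$ there are nonnegative functions $\widetilde G_i^s\in W^{2,1}(\mathbb R^n)$, converging weakly to $G_i$ as $s\to0$, and functions $\Phi_s$, such that
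$$A_0^*\widetilde G_0^s=(1-j)\,\eta_s(\cdot-x)+\Phi_s,\qquad A_1^*\widetilde G_1^s=j\,\eta_s(\cdot-x)-\Phi_s, \tag{7}$$
$$\sum_i\int p_i\widetilde G_i^s\le Cs^2,\qquad\int|\Phi_s|\le\frac Cs,\qquad\inf_{\mathcal K}\ \limsup_{s\to0}\ s\int_{\mathbb R^n\setminus\mathcal K}|\Phi_s|=0. \tag{8}$$
The infimum is over the compact subsets $\mathcal K$ of $\mathcal O$.

The function $\Phi_s$ is a net density of switches. The last relation in (8) says that a negligible proportion of them occurs near the singular set or near infinity.

**Proof.**

*Step 1: second differences.* Put $\Delta_\delta V^t=V^{t-\delta}+V^{t+\delta}-2V^t\ge0$. If a pair $G^t$ is optimal for the rent $t$, then $G_0^t$ is carried by $\{\Lambda\le t\}$ and $G_1^t$ by $\{\Lambda\ge t\}$. Testing it with $\Delta_\delta V^t$ gives
$$\int(u^{t-\delta})^+dG_0^t+\int(u^{t+\delta})^-dG_1^t=\Delta_\delta V^t(x). \tag{9}$$
When $t\pm\delta$ are close to $\lambda$, we have $A_j\Delta_\delta V^t=0$ on a fixed ball around $x$. Harnack's inequality gives $\Delta_\delta V^t(x)\le C\Delta_\delta\overline V(t)$. By (a), for small $s$ and $\delta\le8\Lambda_0s$,
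$$\Delta_\delta V^\lambda(x)\le C\delta^2,\qquad\int_{\lambda-s}^{\lambda+s}\Delta_\delta V^t(x)\,dt\le C\delta^2s. \tag{10}$$

*Step 2: uniqueness.* Replace $f_i$ by $f_i+t\phi_i$, with $\phi_i\in C_c^\infty$. Call the new value and advantage $V_{(t)}$ and $u_{(t)}$. By Lemma 4.1, $u^{\lambda+C|t|}\le u_{(t)}\le u^{\lambda-C|t|}$. For every optimal pair $G$, (9) and (10) give
$$V_{(t)}(x)-V(x)-t\sum_i\int\phi_i\,dG_i=\int u_{(t)}^+\,dG_0+\int u_{(t)}^-\,dG_1=O(t^2).$$
This determines $G$. The convergence statement follows by compactness.

*Step 3: a measurable family of optimal pairs.* Let $\theta=\pi_k'(u_k^t)$. Multiply the kernel $R_\theta^+(x,\cdot)$ by $1-\theta$ and by $\theta$. This gives an occupation pair $G^{k,t}$.

Differentiating (4) in the rent shows that $z=-\partial_tu_k^t$ satisfies (3) with $F=\beta$. Let $I$ be a bounded interval, and let $y,s$ be as in Lemma 4.5. That lemma gives
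$$\int_I(G_0^{k,t}+G_1^{k,t})(B_s(y))\,dt\le Ce^{-\gamma_0|y|}\int_{B_s(y)}\big(u_k^{\inf I}-u_k^{\sup I}\big).$$
Take a vague limit of the measures $dt\,G_i^{k,t}$ and disintegrate it as $dt\,G_i^t$. For almost every $t$, $G^t$ is an occupation pair. It is optimal for the rent $t$, because $\theta\to\mathbf 1_{\{\Lambda>t\}}$ locally uniformly on $\{(t,y):\Lambda(y)\ne t\}$. Moreover,
$$\int_I(G_0^t+G_1^t)(B_s(y))\,dt\le Ce^{-\gamma_0|y|}\int_{B_s(y)}\big(u^{\inf I}-u^{\sup I}\big). \tag{11}$$

*Step 4: averaging over the rent and over space.* Put
$$\overline G^s=\frac1{2s}\int_{\lambda-s}^{\lambda+s}G^t\,dt,\qquad\widetilde G^s=\overline G^s*\eta_s.$$
For $|t-\lambda|<s$ we have $p_0\le(u^{t-s})^+$ and $p_1\le(u^{t+s})^-$. By (9) and (10), the defect of $\overline G^s$ is $O(s^2)$. So $\overline G^s$ and $\widetilde G^s$ converge to $G$. Also
$$\sum_i\int p_i\widetilde G_i^s=(V*\eta_s)(x)-\sum_i\int(f_i^\lambda*\eta_s)\,d\overline G_i^s,$$
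which differs from that defect by $O(s^2)$. This proves the first bound in (8).

Since $\sum_iA_i^*\widetilde G_i^s=\eta_s(\cdot-x)$, the relations (7) define $\Phi_s$. It is the average over $t$ of the functions defined in the same way from $G^t*\eta_s$. Such a function vanishes at $y$ if $\Lambda>t$ on $\overline B_s(y)$, by the first relation in (7). It vanishes at $y$ if $\Lambda<t$ on $\overline B_s(y)$, by the second. Thus only the rents in
$$I(y)=\Lambda(\overline B_s(y))\cap(\lambda-s,\lambda+s)$$
contribute. If $I(y)\ne\emptyset$, then $|\Lambda(y)-\lambda|\le Cs$, so $y$ stays a fixed distance away from $x$. Consequently
$$|\Phi_s(y)|\le Cs^{-3}Y(y),\qquad Y(y):=s^{-n}\int_{I(y)}(G_0^t+G_1^t)(B_s(y))\,dt. \tag{12}$$
By (11),
$$Y(y)\le Ce^{-\gamma_0|y|}U(y),\qquad U(y):=\max\big\{|u^t(z)|:z\in\overline B_s(y),\ t\in\Lambda(\overline B_s(y))\big\}. \tag{13}$$

*Step 5: the main estimate.* Let $\omega(y)$ be the oscillation of $\Lambda$ on $B_{4s}(y)$. We claim that, if $\omega(y)\le\delta\le8\Lambda_0s$ and $t\in I(y)$, then
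$$U(y)\le C\big(u^{t-\delta}+s^2\big)\quad\text{and}\quad U(y)\le C\big(-u^{t+\delta}+s^2\big)\qquad\text{on }B_s(y). \tag{14}$$

Let $t'$ attain the maximum in (13), and let $S=\sup_{B_{2s}(y)}u^{t'}$. The function $u^{t'}$ vanishes somewhere in $\overline B_s(y)$. Harnack's inequality for (5), applied to $S-u^{t'}$, gives $U(y)\le C(S+s^2)$. On $B_{4s}(y)$ we have $u^{t-\delta}\ge\max(0,u^{t'})$. Harnack's inequality for $u^{t-\delta}$ now gives the first half of (14). The second half is symmetric.

Let $F$ be a Borel subset of $\{\omega\le\delta,\ I\ne\emptyset\}$, and put $Z=\int_FY<\infty$. By (14), Fubini's theorem, (9) and (10),
$$\int_FUY\le C(\delta^2s+s^2Z).$$
By (13) and the Cauchy–Schwarz inequality, $Z^2\le C\mu(F)\int_FUY$. Hence
$$Z\le C\delta\sqrt{s\mu(F)}+Cs^2\mu(F).$$
By (a), $\mu(F)\le Cs$. With (12) we obtain
$$s\int_F|\Phi_s|\le C\,\frac\delta s\Big(\frac{\mu(F)}s\Big)^{1/2}+Cs. \tag{15}$$
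The choice $\delta=8\Lambda_0s$ covers every $y$ and gives the second bound in (8).

*Step 6: the singular set.* Fix $\epsilon\in(0,1)$. By (15), the points where $\omega\le\epsilon s$ contribute at most $C\epsilon+Cs$ to $s\int|\Phi_s|$.

Let $F$ be the set of $y\notin\mathcal K$ with $\omega(y)>\epsilon s$ and $I(y)\ne\emptyset$. For such $y$, Morrey's inequality and $|\nabla\Lambda|\le\Lambda_0$ give
$$\int_{B_{4s}(y)}|\nabla\Lambda|\ge C^{-1}\epsilon^{n+1}s^n.$$
Let $\mathcal N_s$ be the $4s$-neighbourhood of $\mathbb R^n\setminus\mathcal K$. Fubini's theorem and the coarea formula give
$$\mu(F)\le C_\epsilon\int_{\lambda-Cs}^{\lambda+Cs}\mu_t(\mathcal N_s)\,dt.$$
By (b), $\limsup\mu(F)/s\le C_\epsilon\,\mu_\lambda(\mathbb R^n\setminus\operatorname{int}\mathcal K)$. By (c), this is arbitrarily small for a suitable $\mathcal K\subset\mathcal O$. Apply (15) to $F$ with $\delta=8\Lambda_0s$, and then let $\epsilon\to0$. ∎

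## 5. The cube-root law

We can now prove our main result. On $\mathcal O$, put
$$h=\Big(\frac{3c}{2\kappa}\Big)^{1/3}.$$

**Theorem 5.1.** Assume (H). Almost every rent is generic, and the following statements hold.

1. If $\lambda$ is generic, then $\Sigma$ has locally finite $\mathcal H^{n-1}$ measure, and its singular points form a closed $\mathcal H^{n-1}$-null set.
2. For every $\lambda$ and every compact $\mathcal K\subset\mathcal O$, there is $C$ such that, for small $c$, the following inclusions hold within $\mathcal K$:
$$\{d\ge h+Cc^{3/8}\}\subset S_0\subset\{d\ge h-Cc^{3/8}\},$$
$$\{d\le-h-Cc^{3/8}\}\subset S_1\subset\{d\le-h+Cc^{3/8}\}.$$
3. If $\lambda$ is generic, $x\notin\Sigma$ and $i\in\{0,1\}$, then
$$\lim_{c\to0}\frac{V(x)-V_i(x)}{c^{2/3}}=K(x):=\frac14\Big(\frac32\Big)^{2/3}\mathbb E_x\int_0^\infty e^{-\beta t}\kappa(X_t^*)^{1/3}\,dL_t<\infty.$$

Items 2 and 3 hold however $c$ is divided between $c_{0,1}$ and $c_{1,0}$.

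Item 1 was proved in Section 4.3. For the others we first construct a local profile.

Put $\varepsilon=c^{1/3}$. Let $H(t)=(3t-t^3)/2$ on $[-1,1]$ and $H(t)=\operatorname{sgn}t$ elsewhere. On $\mathcal O$ define
$$\Psi=\frac14\Big(\frac32\Big)^{2/3}\kappa^{1/3}|d|,$$
$$E_0=\frac{c_{0,1}}2+\frac c2H(d/h)^+-\varepsilon^2\Psi,\qquad E_1=\frac{c_{1,0}}2+\frac c2H(d/h)^--\varepsilon^2\Psi.$$
Across $\Sigma$, the normal derivatives of $\frac c2H(d/h)^\pm$ and of $\varepsilon^2\Psi$ all jump by $\kappa h^2/2$. Also $H'(\pm1)=0$. Hence $E_i\in W^{2,\infty}_{loc}(\mathcal O)$. Moreover
$$E_0-E_1=\frac{c_{0,1}-c_{1,0}}2+\frac c2H(d/h)\in[-c_{1,0},c_{0,1}], \tag{16}$$
and the two ends are attained on $\{d\le-h\}$ and $\{d\ge h\}$.

On $\{0<d<h\}$, locally uniformly in $\mathcal O$, (2) gives
$$-\mathcal L_0\Big[\frac c2H(d/h)\Big]=\frac{3c}{2h^3}(\nabla d\cdot a_0\nabla d)\,d+O(\varepsilon^2)=p_0+O(\varepsilon^2).$$
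The computation for $i=1$ on $\{-h<d<0\}$ is the same. Let $\zeta\in C_c^\infty(\mathcal O;[0,1])$, and let $\psi_i$ be the bounded function $A_i(\zeta\Psi)$, computed off $\Sigma$. Then, almost everywhere,
$$A_i(\zeta E_i)=\zeta p_i\mathbf 1_{\{|d|<h\}}-\varepsilon^2\psi_i+O\big(\varepsilon^2\mathbf 1_{\{|d|<h\}\cap\operatorname{supp}\zeta}+\varepsilon^3\big). \tag{17}$$

Put $r_i=e_i-E_i$. By Proposition 3.1, $r_i=O(\varepsilon^{3/2})$ locally uniformly in $\mathcal O$.

**Lemma 5.2.** Let $\mathcal K\subset\mathcal O$ be compact. For small $c$ and every $y_0\in\mathcal K$, there is an affine function $P$ such that
$$|\nabla P|\le C\varepsilon^{3/2},\qquad|r_i-P|\le C\varepsilon^{13/4}\quad\text{on }B_\varepsilon(y_0),\quad i=0,1.$$

**Proof.**

*Step 1: two inequalities.* Let $\alpha^h$ be the strategy which leaves $0$ on $\{d\ge h\}$ and leaves $1$ on $\{d\le-h\}$, until it exits a small ball $B_\rho(y_0)$. Let $P$ be affine, and let $T$ be a stopping time not exceeding the exit time. Proposition 3.1, Itô's formula, (16) and (17) give
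$$\begin{aligned}
(r_i-P)(y)&\le\mathbb E^{\alpha^h}\big[(r_{\xi_T}-P)(X_T)\big]+\mathcal E,\\
(r_i-P)(y)&\ge\mathbb E^{\widehat\alpha}\Big[(r_{\xi_T}-P)(X_T)+\int_0^T(p_{\xi_t}\mathbf 1_{\{|d|\ge h\}})(X_t)\,dt\Big]-\mathcal E,
\end{aligned} \tag{18}$$
where $\mathcal E=C(\varepsilon^{3/2}+|\nabla P|)\rho^2$.

*Step 2: improvement at one scale.* We claim that there are $\vartheta,\delta\in(0,1)$ and $C$ with the following property. Suppose that $|r_i-P|\le m$ on $B_\rho(y_0)$ for $i=0,1$, and that
$$\max\big(\rho,\ \varepsilon/\rho,\ m/\rho^3,\ \mathcal E/m\big)\le\delta.$$
Then some affine $P'$ satisfies $|\nabla(P'-P)|\le Cm/\rho$ and $|r_i-P'|\le\vartheta^{7/4}m$ on $B_{\vartheta\rho}(y_0)$.

Take a sequence of counterexamples with $\delta\to0$. Rescale the ball to $B_1$, time by $\rho^2$, and $r_i-P$ by $m$. Call the resulting functions $\hat r_i$. Along a subsequence, the rescaled set $\{d>0\}$ converges in $B_1$ to a half-space $\Pi$, which may contain $B_1$ or miss it.

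Call the technology *wrong* when $\xi\ne\mathbf 1_{\{d>0\}}$. Under both strategies, the expected rescaled time spent in the wrong technology before exit tends to zero, uniformly in the starting point. To see this, fix $s>0$. The time spent in $\{|d|\le s\rho\}$ is small with $s$, by (A3). Outside this layer, $\alpha^h$ is eventually never wrong. Under $\widehat\alpha$, a wrong technology there has $p_\xi\ge s\rho/C$, so (18) bounds its rescaled time by $Cm/(s\rho^3)\to0$.

Now fix a ball $B_s(z)\subset B_1$, and let $\bar m$ be the midpoint of the range of $\hat r$ on $B_s(z)\times\{0,1\}$. Evaluate $\hat r$ at each point in the right technology. On a compact set $D$ of measure at least $|B_s|/3$, disjoint from the frontier, this value is either everywhere $\le\bar m$ or everywhere $\ge\bar m$.

Start from $B_{s/2}(z)$. By (A3) and the previous paragraph, each strategy spends an expected time at least $s^2/C$ in $D$, in the right technology, before leaving $B_s(z)$. The exit time has second moment at most $Cs^4$. So such a visit has probability at least $1/C$.

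Stop at the first such visit or at the exit. Use the first inequality in (18) in the first case, and the second in the other. We obtain
$$\operatorname*{osc}_{B_{s/2}(z)\times\{0,1\}}\hat r\le(1-C^{-1})\operatorname*{osc}_{B_s(z)\times\{0,1\}}\hat r+o(1).$$
Thus, along a subsequence, $\hat r_0$ and $\hat r_1$ converge locally uniformly to the same continuous function $\bar r$.

Let $a=a_1$ on $\Pi$ and $a=a_0$ elsewhere. By (A4), let $\phi$ solve $\operatorname{tr}(aD^2\phi)=0$ in $B_{1/2}$ with boundary values $\bar r$. Apply Itô's formula to $\phi$ up to the exit time $T$ from $B_R$, where $R<1/2$. The expected time during which $a_\xi\ne a(X)$ tends to zero, as does the rescaled drift. Since $D^2\phi\in L^{2n}(B_R)$, (A3) and the Cauchy–Schwarz inequality give $\mathbb E\phi(X_T)\to\phi(X_0)$ under both strategies.

By (18), $|\bar r-\phi|\le\sup_{\partial B_R}|\bar r-\phi|$ in $B_R$. Letting $R\to1/2$ gives $\bar r=\phi$. By (A4), $\bar r$ differs from its tangent plane at $0$ by at most $C\vartheta^{15/8}$ on $B_\vartheta$. This is a contradiction if $C\vartheta^{1/8}<1$.

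*Step 3: iteration.* Take $P_0=0$, $\rho_k=\vartheta^k\rho_0$ and $m_k=M\varepsilon^{3/2}\rho_k^{7/4}$. As long as the claim applies, the resulting affine functions satisfy $|\nabla P_k|\le CM\varepsilon^{3/2}$. Hence $\mathcal E/m_k\le C\rho_0^{1/4}$, with $C$ independent of $M\ge1$.

Fix $\rho_0$ small, and then $M$ so that $|r_i|\le m_0$ on $B_{\rho_0}(y_0)$. While $\rho_k\ge\varepsilon/\delta$, we have $m_k/\rho_k^3\le M\varepsilon^{1/4}\le\delta$ for small $c$. So the iteration continues to the last such $k$, where $m_k\le C\varepsilon^{13/4}$. ∎

**Proof of Theorem 5.1.**

*Item 2.* Apply Lemma 5.2 on a compact neighbourhood of $\mathcal K$. The function $z=c_{0,1}-(e_0-e_1)\ge0$ vanishes exactly on $S_0$. By (16),
$$z=\tfrac c2\big(1-H(d/h)\big)+O(\varepsilon^{13/4}).$$
On $[-1,1]$ we have $1-H(t)\ge(1-t)^2/2$. Hence $z>0$ where $d<h-C\varepsilon^{9/8}$. Since $\varepsilon^{9/8}=c^{3/8}$, this gives the outer inclusion for $S_0$. The one for $S_1$ is symmetric.

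In particular $A_1e_1=0$ where $d>0$. Around a point with $d\ge h$, on a ball of radius $\varepsilon/C$, the function $e_1$ is within $C\varepsilon^{13/4}$ of an affine function whose value and slope are $O(\varepsilon^{3/2})$. Interior estimates give $|A_0e_1|\le C\varepsilon^{5/4}$ at that point. On $\{z>0,\ d>h\}$ we have $A_0e_0=p_0\ge\varepsilon/C$. Therefore
$$(\mathcal L_0+b_0\cdot\nabla)z\ge\varepsilon/C\qquad\text{on this set.}$$

Suppose that $z(y)>0$ and that a small ball $B_R(y)$ lies in $\{d>h\}$. Apply the maximum principle to $z-\varepsilon|\cdot-y|^2/C'$ on $B_R(y)\cap\{z>0\}$, with $C'$ large. It gives
$$\varepsilon R^2/C'\le\sup_{\partial B_R(y)}z\le C\varepsilon^{13/4}.$$
So $R\le C\varepsilon^{9/8}$. This proves the inner inclusion for $S_0$, and the one for $S_1$ is symmetric.

*Item 3, lower bound.* Let $G$ be the pair of Theorem 4.7, which is the pair of $X^*$. Let $K_\zeta$ be defined like $K(x)$, with the extra factor $\zeta(X_t^*)$. Tanaka's formula gives
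$$K_\zeta=\sum_i\int\psi_i\,dG_i-(\zeta\Psi)(x). \tag{19}$$

Let $\widehat G$ be the occupation pair of $\widehat\alpha$. The loss $e_i(x)$ is the defect of $\widehat G$ plus the expected discounted costs. It tends to zero, so $\widehat G\to G$.

Apply Itô's formula to $e^{-\beta t}(\zeta E_{\xi_t})(X_t)$. By (16), the decrease of $\zeta E_\xi$ at a switch is at most the cost of that switch. By (17),
$$(\zeta E_i)(x)\le e_i(x)-\varepsilon^2\sum_k\int\psi_k\,dG_k+o(\varepsilon^2).$$
Here we used that $G$ does not charge $\Sigma\cap\operatorname{supp}\zeta$, both for the error in (17) and to pass to the limit in the integrals of $\psi_k$. With (19), this gives $\liminf e_i(x)/\varepsilon^2\ge K_\zeta$. Letting $\zeta$ increase to $1$ on $\mathcal O$, we get
$$\liminf_{c\to0}\,e_i(x)/\varepsilon^2\ge K(x). \tag{20}$$

*Item 3, upper bound.* Fix $t>0$ and a compact $\mathcal K\subset\mathcal O$. Take $\zeta=1$ on $\mathcal K$, $s=t\varepsilon$ and $R_i=e_i-\zeta E_i$. By (7),
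$$(R_j*\eta_s)(x)=\sum_i\int(A_iR_i)\,\widetilde G_i^s-\int(R_0-R_1)\,\Phi_s.$$

By Proposition 3.1, the left-hand side is $e_j(x)+\varepsilon^2(\zeta\Psi)(x)+O(s^2)+o(\varepsilon^2)$.

For the first term on the right, use $A_ie_i\le p_i$, (17), (8) and $\widetilde G^s\to G$. It is at most
$$Cs^2+\varepsilon^2\sum_i\int\psi_i\,dG_i+o(\varepsilon^2).$$

For the last term, Lemma 5.2 gives $|R_0-R_1|\le C_{\mathcal K}\,\varepsilon^{13/4}$ on $\mathcal K$. By (8), this part of the integral is $o(\varepsilon^2)$. Off $\mathcal K$ we have $|R_0-R_1|\le2c$.

Together with (19), these estimates give
$$\limsup_{c\to0}\frac{e_j(x)}{\varepsilon^2}\le K_\zeta+Ct^2+\frac2t\limsup_{s\to0}\ s\int_{\mathbb R^n\setminus\mathcal K}|\Phi_s|,$$
where $C$ does not depend on $t$, $\mathcal K$ or $\zeta$.

The right-hand side is finite, so (20) gives $K(x)<\infty$. Bound $K_\zeta$ by $K(x)$, take the infimum over $\mathcal K$ using (8), and let $t\to0$. Since $|e_0-e_1|\le c$, the limit holds for both initial technologies. ∎

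**Corollary 5.3.** Under the assumptions of item 3, the expected discounted costs paid by $\widehat\alpha$ equal $\frac23K(x)c^{2/3}+o(c^{2/3})$.

**Proof.** Call this quantity $F$. Multiply both costs by $a>0$ and keep the same strategy. Item 3 gives
$$(a^{2/3}-1)K(x)c^{2/3}\le(a-1)F+o(c^{2/3}).$$
Let $c\to0$, and then let $a\to1$ from each side. ∎

The same proportion is known for proportional transaction costs [24].

**Remark 5.4.** We do not know whether item 3 holds for every rent. Constant coefficients are used in (1) and in the spatial averaging, and we make no claim for variable ones.

## 6. Appendix

Below, all matrices are uniformly elliptic and all coefficients are bounded. The constants in (A2)–(A4) depend only on these bounds, on the dimension and on the stated exponents or ratios.

**(A1) Bellman equations** ([21], [16, Ch. 17]). Under (H), the value without costs is the unique $C_b^2$ solution of its Bellman equation, and comparison holds. The equations of Section 4.1 are Bellman equations with controls in $[0,1]$, whose solutions are within $C/k$ of $V$. The Evans–Krylov estimate bounds all these solutions in $C_b^{2,\gamma}$, uniformly in $k$ and locally uniformly in $\lambda$. By interpolation they converge to $V$ in $C_b^2$, and $\lambda\mapsto V^\lambda$ is continuous in $C_b^2$. For fixed $k$, Schauder estimates and the implicit function theorem make the solution smooth in $(x,\lambda)$, with bounded derivatives in $x$.

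**(A2) Hölder and Harnack estimates** ([16, Chs. 8 and 9]). Weak solutions of $-\operatorname{div}(a\nabla v)-b\cdot\nabla v=F_0+\operatorname{div}F_1$ in $B_1$ satisfy
$$\|v\|_{C^\gamma(B_{1/2})}\le C\big(\|v\|_{L^2(B_1)}+\|(F_0,F_1)\|_\infty\big).$$
If $F_1=0$ and $v\ge0$ in $B_{2r}$ with $r\le1$, then
$$\sup_{B_r}v\le C\big(\inf_{B_r}v+r^2\|F_0\|_\infty\big).$$
Nonnegative solutions of $\operatorname{tr}(aD^2v)+b\cdot\nabla v=\beta v$ satisfy the same Harnack inequality with $F_0=0$.

**(A3) Nondegenerate Itô processes** ([21, Ch. 2], [22]). Let $X$ be an Itô process with adapted coefficients as above, and let $T$ be its exit time from $B_r$, $r\le1$. Then $T/r^2$ has a bounded exponential moment, and
$$\mathbb E\int_0^T|\psi(X_t)|\,dt\le Cr\|\psi\|_{L^n(B_r)}.$$
Itô's formula holds for functions in $W^{2,p}$, $p>n$. If $X_0\in B_{r/2}$ and $D\subset B_r$ satisfies $|D|\ge\epsilon|B_r|$, then the Krylov–Safonov estimate gives
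$$\mathbb E\int_0^T\mathbf 1_D(X_t)\,dt\ge r^2/C_\epsilon.$$

**(A4) Coefficients depending on one variable** ([19]). If $a$ is a measurable function of one coordinate, the interior $W^{2,p}$ estimates hold for $\operatorname{tr}(aD^2)$ and all $2\le p<\infty$. Smoothing $a$ and using boundary barriers gives the following consequence. For continuous boundary data on a ball, $\operatorname{tr}(aD^2\phi)=0$ has a solution which is continuous up to the boundary and lies in every $W^{2,p}_{loc}$. Its interior $C^{1,7/8}$ norm is bounded by a constant times the supremum of the data.

**(A5) Flat interfaces** ([11]). Consider $\operatorname{div}(a\nabla v)=\operatorname{div}F$, where $a$ and $F$ are $C^\gamma$ up to a hyperplane from each side. Then weak solutions are locally $C^{1,\gamma}$ up to the hyperplane from each side, with the corresponding Schauder estimate.
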